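# Generalized Affine Functions and Tangent Hyperplanes to Level Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Linh and Penot describes the functions whose generalized differential keeps one direction on each level set. We extend it to functions with curved level sets. Consider a radially continuous function on an open convex subset of a normed space, with a generalized differential satisfying an ascent condition. At each regular level between two given values of the function we select a limit of tangent hyperplanes, so that all the selected hyperplanes carry level sets of a single colinfine function. On the whole space, one direction is a limit of normals at every regular level. In infinite dimensions, regularity includes a compactness condition on the normals. We also weaken the hypotheses of the Linh–Penot characterization. In finite dimensions we obtain a sharp local estimate for continuous functions and a sandwich theorem for ordered families of locally Lipschitz functions.

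**Key words:** colinfine function, generalized differential, level set, mean value theorem, pseudolinear function, sandwich theorem, tangent hyperplane.

**Mathematics Subject Classification:** 26B25, 47H10, 49J52, 90C26

## 1 Introduction

A differentiable function is pseudolinear when it is pseudoconvex and pseudoconcave. On an open convex set, and in the absence of critical points, this means that its gradient keeps one direction on each level set. On the whole space, this direction does not depend on the level (see [6], [7], [11]). Linh and Penot [14, Theorem 3.1] carried these facts over to colinfine functions, for which a set-valued map $\partial f$ replaces the derivative. Other work treats locally Lipschitz functions [1], maps $T$ such that $T$ and $-T$ are pseudomonotone [4], and the description of level sets by a family of hyperplanes [15]. The equations of such a family can be chosen monotone in the level in a finite-outcome setting [10], or under differentiability assumptions [2]. These results rest on flatness of the level sets or on a two-sided generalized convexity or monotonicity assumption.

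Our aim is to show what remains of [14, Theorem 3.1] without such an assumption. We take a radially continuous function $f$ on an open convex set, and we require of $\partial f$ only a weak ascent condition. Theorem 3.1 selects, at all regular levels between two given values of $f$, limits of tangent hyperplanes which are ordered like the level sets of a colinfine function. On the whole space it yields a direction common to all regular levels. For instance, *if $f:\mathbb R^n\to\mathbb R$ is of class $C^1$ and has no critical point, then some unit vector belongs to the closure of $\{\nabla f(x)/\|\nabla f(x)\|: f(x)=t\}$ for every value $t$ of $f$.* When each of these sets is a singleton, this is the classical result. In infinite dimensions our notion of regular level includes a compactness condition, which holds in the situation of [14].

The closest results we know for functions without generalized convexity are the two-set mean value inequality of Clarke and Ledyaev [9] and the sandwich theorems of [5], [12], [13]. These produce one generalized gradient of one function. The squeeze theorems of [3], [12] concern ordered functions which agree at a point. The use of a fixed point theorem in this context goes back to [9], and the form of our paths is borrowed from Borwein and Fitzpatrick [5]. We couple one path for each level and work in homogeneous coordinates, which controls the positions of the hyperplanes as well as their directions. To our knowledge, this simultaneous selection is new even for smooth functions on $\mathbb R^n$.

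## 2 Notation and definitions

In what follows $X\ne\{0\}$ is a real normed space with dual $X^*$, $C$ is a nonempty open convex subset of $X$, and $\mathbb P:=\,]0,+\infty[$. We are given $f:C\to\mathbb R$ and a multimap $\partial f:C\rightrightarrows X^*$ with nonempty values. We write $L_t:=f^{-1}(t)$. For $x^*\in X^*$ we set $\nu(x^*):=x^*/\|x^*\|$, with $\nu(0):=0$, and we denote by $\|x^*\|_F$ the norm of the restriction of $x^*$ to a subspace $F$.

The space $\mathcal A$ of continuous affine functions on $X$ carries the topology of pointwise convergence. The linear part of $a\in\mathcal A$ is denoted by $a'$.

**Definition 2.1** ([14]) The function $f$ is *$\partial f$-colinfine* if, for all $w,x\in C$ and $x^*\in\partial f(x)$, the numbers $f(w)-f(x)$ and $\langle x^*,w-x\rangle$ have the same sign (negative, zero or positive).

**Definition 2.2** The pair $(f,\partial f)$ is *admissible* if $f$ is radially continuous, that is, continuous on segments, and the following ascent condition holds.

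(H) If $w,x\in C$ and $\langle x^*,w-x\rangle>0$ for all $x^*\in\partial f(x)$, then $f(z)>f(x)$ for some $z\in\,]x,w[$.

**Remark 2.1** The sufficient condition in [14, Theorem 3.1] uses radial continuity and three hypotheses. Hypothesis $(\mathrm H^+)$ is (H) with "for some $x^*$" in place of "for all $x^*$", so it implies (H). Hypothesis $(\mathrm H^-)$ is $(\mathrm H^+)$ for $(-f,-\partial f)$. Hypothesis $(\mathrm H_0)$ asks that $f(w)=f(x)$ as soon as $\langle x^*,w-x\rangle=0$ for some $x^*\in\partial f(x)$.

We now attach normals to a level set. For $t\in\mathbb R$, $x\in C$ and $\delta>0$, let $G_t^\delta(x)$ be the weak\* closed convex hull of
$$\{\nu(y^*):\ y\in L_t,\ \|y-x\|<\delta,\ y^*\in\partial f(y)\},$$
and let $G_t(x):=\bigcap_{\delta>0}G^\delta_t(x)$. This is a weak\* compact convex subset of the unit ball. It is nonempty exactly when $x$ is in the closure of $L_t$. We have
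$$G_t(y)\subset G_t^\delta(x)\quad\text{whenever }\|y-x\|<\delta. \tag{1}$$
Hence the graph of $G_t$ is closed in $C\times X^*$, when $X^*$ has the weak\* topology.

**Definition 2.3** (a) A function $a\in\mathcal A$ is *tangent at level $t$*, at the point $x\in C$, if $a=\lambda\langle x^*,\cdot-x\rangle$ with $\lambda\in\mathbb P$ and $x^*\in G_t(x)$. The closure in $\mathcal A$ of the set of functions tangent at level $t$ is denoted by $\mathcal T_t$. The weak\* closure of $\mathbb P\,G_t(C)$ is denoted by $N_t$.

(b) A value $t\in f(C)$ is *regular* if $t>\inf f$ and there are a finite dimensional subspace $F_t$ and $c_t\in\mathbb P$ such that
$$0<\|x^*\|\le c_t\|x^*\|_{F_t}\qquad\text{for all }x^*\in G_t(C). \tag{2}$$

If $a\in\mathcal T_t$, then $a'\in N_t$. No convex hull is taken over the whole level set, and the cone $N_t$ need not be convex. When $X$ is finite dimensional, (2) only means that $0\notin G_t(C)$.

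**Example 2.1** Let $f$ be locally Lipschitz and let $\partial f$ be its Clarke generalized gradient. Recall from [8] that $\partial f(x)$ is convex and weak\* compact, and that its support function $f^\circ(x;v)$ is upper semicontinuous in $x$. The premise of (H) gives $(-f)^\circ(x;w-x)<0$, so the pair is admissible.

By continuity, $G_t(x)=\emptyset$ when $f(x)\neq t$. Moreover,
$$f(x)=t,\quad 0\notin\partial f(x)\quad\Longrightarrow\quad G_t(x)\subset\mathbb P\,\partial f(x). \tag{3}$$
Indeed, $f^\circ(x;v_0)<0$ for some $v_0$. Hence there is a compact interval $\Lambda\subset\mathbb P$ containing $1/\|y^*\|$ for all $y$ near $x$ and all $y^*\in\partial f(y)$. By upper semicontinuity, each $x^*\in G_t(x)$ satisfies $\langle x^*,v\rangle\le\max_{r\in\Lambda}rf^\circ(x;v)$ for all $v$. The right side is the support function of the weak\* compact convex set $\Lambda\,\partial f(x)$, which proves (3).

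Thus, in finite dimensions, every $t\in f(C)$ with $0\notin\partial f(L_t)$ is regular. If moreover $f$ is $C^1$, the functions tangent at such a level are the equations of the usual oriented tangent hyperplanes of $L_t$.

**Example 2.2** Let $X$ be arbitrary. Suppose that $t\in f(C)$, $t>\inf f$, $0\notin\partial f(L_t)$, and that $\nu(\partial f(L_t))$ has diameter at most $\varepsilon<1$. Its weak\* closed convex hull $Q_t$ has diameter at most $\varepsilon$ and contains $G_t(C)$. Choose $p\in\nu(\partial f(L_t))$ and a unit vector $v$ with $\langle p,v\rangle>\varepsilon$. Then $\langle x^*,v\rangle\ge\langle p,v\rangle-\varepsilon>0$ on $Q_t$, so $t$ is regular, with $F_t=\mathbb Rv$. Since $Q_t$ is weak\* compact and does not contain $0$, we also have $N_t\subset\mathbb R_+Q_t$. The situation of [14] corresponds to $\varepsilon=0$.

Condition (H) prevents certain paths from leaving the set $\{f\ge t\}$. We begin with segments.

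**Lemma 2.1** *Let $(f,\partial f)$ be admissible and let $y,w\in C$ with $f(y)\ge t$. If $\langle x^*,w-y\rangle>0$ for all $x\in[y,w]\cap L_t$ and all $x^*\in\partial f(x)$, then $f(w)\ge t$.*

**Proof.** Suppose $f(w)<t$, and let $x$ be the last point of $[y,w]$ at which $f\ge t$. Then $f(x)=t$, $x\neq w$ and $f<t$ on $]x,w]$. This contradicts (H). $\square$

For curves we use the set
$$\Omega_t:=\{(x,v)\in C\times X:\ \langle x^*,v\rangle>0\text{ for all }x^*\in G_t(x)\}.$$
For fixed $x$, the set of $v$ with $(x,v)\in\Omega_t$ is convex and stable under multiplication by positive numbers. It is all of $X$ when $G_t(x)$ is empty.

**Lemma 2.2** *Let $(f,\partial f)$ be admissible. The set $\Omega_t$ is open. If $\gamma:[0,1]\to C$ is of class $C^1$, if $(\gamma(s),\gamma'(s))\in\Omega_t$ for all $s$ and if $f(\gamma(0))\ge t$, then $f(\gamma(1))\ge t$.*

**Proof.** Let $(x,v)\in\Omega_t$. The weak\* compact sets $\{y^*\in G^\delta_t(x):\langle y^*,v\rangle\le0\}$ are nested and have empty intersection, so one of them is empty. For this $\delta$, the function $\langle\cdot,v\rangle$ has a positive lower bound on $G_t^\delta(x)$, which lies in the unit ball. After decreasing $\delta$ we get
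$$\langle y^*,v'\rangle>0\qquad\text{for all }y^*\in G_t^\delta(x)\text{ and }\|v'-v\|<\delta. \tag{4}$$
Together with (1), this shows that $\Omega_t$ is open.

Let $s_0\in[0,1]$, and take $\delta$ as in (4) for $(x,v):=(\gamma(s_0),\gamma'(s_0))$. For $s<s'$ in some neighborhood of $s_0$, the segment $[\gamma(s),\gamma(s')]$ lies in the open ball with center $x$ and radius $\delta$, and
$$\Big\|\frac{\gamma(s')-\gamma(s)}{s'-s}-v\Big\|<\delta .$$
By (4) and Lemma 2.1, $f(\gamma(s))\ge t$ then implies $f(\gamma(s'))\ge t$. It remains to subdivide $[0,1]$ into intervals each of which lies in one of these neighborhoods. $\square$

## 3 Tangent hyperplanes and characterizations of generalized affine functions

Two preparatory results are needed. The first one deals with finitely many nested sets and is the core of the paper.

**Proposition 3.1** *Let $D\subset C$ be a finite dimensional compact convex set and let $A,B$ be nonempty convex subsets of $D$. For $i=1,\dots,n$, let $(f_i,\partial f_i)$ be admissible, let $t_i\in\mathbb R$, and let $G_i$ be the multimap $G_{t_i}$ associated with $(f_i,\partial f_i)$. Suppose that the sets $S_i:=\{x\in D:f_i(x)\ge t_i\}$ satisfy*
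$$B\subset S_n\subset\dots\subset S_1\subset D\setminus A.$$
*Then there are $x_i\in D$, $x_i^*\in G_i(x_i)$ and numbers $\lambda_i\ge0$, not all zero, such that the functions $a_i:=\lambda_i\langle x_i^*,\cdot-x_i\rangle$ satisfy*
$$a_1\ge a_2\ge\dots\ge a_n\ \text{ on }D,\qquad a_1\le0\ \text{ on }A,\qquad a_n\ge0\ \text{ on }B. \tag{5}$$

**Proof.** We assume that the conclusion fails, and we construct a path from $B$ to $A$ which must end in $S_1$.

Let $\Omega_i$ be the set $\Omega_{t_i}$ associated with $(f_i,\partial f_i)$, and let $Y$ be the linear span of $D$. For a convex set $S\subset Y$ put
$$\widehat S:=\{(my,m):m\in\mathbb P,\ y\in S\},$$
a convex cone in $Y\times\mathbb R$. Set $D_0:=A$, $D_n:=B$ and $D_i:=D$ for $0<i<n$, and let
$$W:=\widehat D_0\times\dots\times\widehat D_n\subset V:=(Y\times\mathbb R)^{n+1}.$$
For $x\in Y$ define the linear map $P_x:Y\times\mathbb R\to Y$ by $P_x(y,m):=y-mx$.

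*Step 1. For every $\mathbf x=(x_1,\dots,x_n)\in D^n$ there is $\xi=(\xi_0,\dots,\xi_n)\in W$ such that*
$$\big(x_i,\,P_{x_i}(\xi_{i-1}-\xi_i)\big)\in\Omega_i\qquad(i=1,\dots,n). \tag{6}$$

Let $J:=\{i:G_i(x_i)\ne\emptyset\}$. If $J$ is empty, any $\xi\in W$ will do. Otherwise, let $Q\subset V^*$ be the convex hull of the linear forms
$$\xi\mapsto\langle x^*,P_{x_i}(\xi_{i-1}-\xi_i)\rangle,\qquad i\in J,\quad x^*\in G_i(x_i).$$
For each $i\in J$ these forms make up a compact convex set. Hence $Q$ is compact, and each $q\in Q$ is given by weights $\lambda_i\ge0$ with sum $1$ and by elements $x_i^*\in G_i(x_i)$, $i\in J$. Put $a_i:=\lambda_i\langle x_i^*,\cdot-x_i\rangle$ for $i\in J$ and $a_i:=0$ for $i\notin J$.

These functions have the form required in the statement. Indeed, for $i\notin J$ one can use the weight $0$ and a point of $D$ at which $f_i=t_i$. Such a point exists on any segment joining $A$ to $B$.

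For $\xi_i=(m_iy_i,m_i)$ we have
$$q(\xi)=m_0\,a_1(y_0)+\sum_{i=1}^{n-1}m_i\,(a_{i+1}-a_i)(y_i)-m_n\,a_n(y_n).$$
If $q\le0$ on $W$, then letting all the $m_i$ but one tend to $0$ gives (5), contrary to our assumption. Thus $Q$ does not meet the closed convex cone $W^\circ:=\{q\in V^*:q\le0\text{ on }W\}$. By strict separation and the bipolar theorem, there is $\xi$ in the closure of $W$ with $q(\xi)>0$ for all $q\in Q$. Since $Q$ is compact, we may take $\xi\in W$. This gives (6).

*Step 2. A continuous choice of $\xi$.*

The sets $\Omega_i$ are open, so a vector $\xi$ satisfying (6) at $\mathbf x$ also satisfies it near $\mathbf x$. For fixed $\mathbf x$, the set of $\xi\in W$ satisfying (6) is convex. A finite partition of unity on the compact set $D^n$ therefore gives a continuous map
$$\omega=(\omega_0,\dots,\omega_n):D^n\to W$$
such that (6) holds with $\xi=\omega(\mathbf x)$ for every $\mathbf x$. Each $\omega_i$ takes its values in a polytope $K_i\subset\widehat D_i$.

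Let $K\subset\widehat D$ be the convex hull of $K_0\cup\dots\cup K_n$. The map $\pi(y,m):=y/m$ is Lipschitz on the polytope $K$ and sends it into $D$.

*Step 3. A fixed point.*

For a continuous map $\gamma=(\gamma_1,\dots,\gamma_n):[0,1]\to D^n$ and $i=1,\dots,n$, set
$$z_i(s):=\int_0^s\omega_{i-1}(\gamma(r))\,dr+\int_s^1\omega_i(\gamma(r))\,dr,\qquad(\Phi\gamma)_i(s):=\pi(z_i(s)).$$
We have $z_i(s)\in K$, and $\|z_i'(s)\|$ is at most the diameter of $K$. Hence $\Phi$ maps the closed convex subset $\mathcal C([0,1],D^n)$ of the Banach space $\mathcal C([0,1],Y^n)$ into itself, and its range is relatively compact by Ascoli's theorem. The map $\Phi$ is continuous because $\omega$ is uniformly continuous. By Schauder's theorem it has a fixed point $\gamma$.

For this $\gamma$, let $m_i(s)>0$ be the last coordinate of $z_i(s)$. The curve $\gamma_i=\pi\circ z_i$ is of class $C^1$, and
$$\gamma_i'(s)=\frac1{m_i(s)}\,P_{\gamma_i(s)}\big(\omega_{i-1}(\gamma(s))-\omega_i(\gamma(s))\big).$$
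By (6), $(\gamma_i(s),\gamma_i'(s))\in\Omega_i$ for all $s$. Put
$$e_i:=\pi\Big(\int_0^1\omega_i(\gamma(r))\,dr\Big)\in\pi(K_i)\subset D_i\qquad(i=0,\dots,n).$$
Then $\gamma_i(0)=e_i$ and $\gamma_i(1)=e_{i-1}$. By Lemma 2.2, $e_i\in S_i$ implies $e_{i-1}\in S_i$. Since $e_n\in B\subset S_n$ and the sets $S_i$ are nested, descending induction gives $e_0\in S_1$. But $e_0\in A$, a contradiction. $\square$

The second result turns an ordered family of affine functions into a colinfine function. Defining a function implicitly by such a family is a standard device (compare [2], [10]).

**Lemma 3.1** *Let $I\subset\mathbb R$ be nonempty and let $a_t\in\mathcal A$ $(t\in I)$ satisfy $a_s\ge a_t$ on $C$ for $s<t$. Then there are a continuous function $\varphi:C\to\mathbb R$, colinfine for a single-valued $\partial\varphi$, and a nondecreasing function $\tau:I\to\mathbb R$ such that, for every $t\in I$, the functions $\varphi-\tau(t)$ and $a_t$ have the same sign at each point of $C$.*

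**Proof.** Fix a closed ball in $C$ with center $x_0$ and radius $\rho>0$. Each $x\in C$ can be written $x=\kappa_xx_0+(1-\kappa_x)y$ with $y\in C$ and $\kappa_x\in\,]0,1[$. Hence every $k\in\mathcal A$ which is nonnegative on $C$ satisfies
$$\rho\|k'\|\le k(x_0),\qquad k(x)\ge\kappa_x\,k(x_0). \tag{7}$$

Put $\tau(t):=-a_t(x_0)$. By (7), the formula $b_{\tau(t)}:=a_t$ defines a Lipschitz map from $\tau(I)$ into $\mathcal A$, viewed here as the Banach space $X^*\times\mathbb R$. Extend it by continuity to the closure of $\tau(I)$, and affinely to each bounded complementary interval. On an unbounded complementary interval with endpoint $r_0$, set $b_r:=b_{r_0}-(r-r_0)$.

Then $b_r(x_0)=-r$ for all $r\in\mathbb R$, and $b_r\ge b_{r'}$ on $C$ for $r<r'$. By (7), for $x\in C$ the function $r\mapsto b_r(x)$ is continuous and
$$b_r(x)-b_{r'}(x)\ge\kappa_x(r'-r)\qquad(r<r').$$
It therefore has exactly one zero $\varphi(x)$, and $b_r(x)$ has the sign of $\varphi(x)-r$. In particular the sets $\{\varphi>r\}$ and $\{\varphi<r\}$ are open, so $\varphi$ is continuous.

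For $r=\varphi(x)$ we have $b_r(w)=\langle b_r',w-x\rangle$. Thus $\varphi$ is colinfine for $\partial\varphi(x):=\{b'_{\varphi(x)}\}$. $\square$

We can now state the main result. Assertions (a), (b) and (c) involve no generalized convexity assumption.

**Theorem 3.1** *Let $C$ be an open convex subset of a normed space $X$ and let $(f,\partial f)$ be admissible. In (a) and (b), let $A,B$ be nonempty convex subsets of $C$, and let $I$ be a nonempty set of regular values such that $f(u)<t\le f(w)$ for all $u\in A$, $w\in B$, $t\in I$.*

(a) *There are nonconstant functions $a_t\in\mathcal T_t$ $(t\in I)$ such that, for $s,t\in I$,*
$$a_s\ge a_t\ \text{ on }C\ \text{ if }s<t,\qquad a_t\le0\ \text{ on }A,\qquad a_t\ge0\ \text{ on }B. \tag{8}$$
*Moreover, there are a continuous colinfine function $\varphi$ on $C$ and a nondecreasing function $\tau:I\to\mathbb R$ such that $\varphi-\tau(t)$ has the sign of $a_t$ on $C$ for every $t\in I$.*

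(b) *Suppose $X$ is finite dimensional, and let $D\subset C$ be a compact convex set whose interior contains $A\cup B$. Then one can choose for each $t\in I$ a function $a_t$, tangent at level $t$ at a point of $D$, so that (8) holds with $D$ in place of $C$.*

(c) *If $C=X$, there is $p\in X^*\setminus\{0\}$ such that $p\in N_t$ for every regular value $t$.*

(d) *Suppose $0\notin\partial f(C)$. Then $f$ is $\partial f$-colinfine if, and only if, $\nu(\partial f(L_t))$ is a singleton for every $t\in f(C)$. When $C=X$, this holds if, and only if, $\nu(\partial f(X))$ is a singleton.*

**Proof.** (a) Fix $u\in A$, $w\in B$, $t_0\in I$, and $\rho>0$ such that the closed balls of radius $\rho$ centered at $u$ and $w$ lie in $C$. Put $d:=\|w-u\|$ and $M:=1+d/\rho$. With $F_t$ and $c_t$ as in (2), let
$$Z_t:=\Big\{a\in\mathcal A:\ |a(u)|\le Md,\quad\|a'\|\le c_tM,\quad\|a'\|_{F_t}\ge\frac1{c_tM}\Big\}.$$
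This set is compact by Alaoglu's theorem, and its elements are nonconstant.

*Claim.* Let $J\subset I$ be finite, with $t_0\in J$. Let $F$ be a finite dimensional subspace containing $u$, $w$ and the spaces $F_t$, $t\in J$. Let $D\subset C\cap F$ be a compact convex set containing the closed balls of $F$ of radius $\rho$ centered at $u$ and $w$. Then there are $a_t\in Z_t$ $(t\in J)$, tangent at level $t$ at points of $D$, which satisfy (8) with $D$, $A\cap D$, $B\cap D$ in place of $C$, $A$, $B$.

To prove the claim, apply Proposition 3.1 to $A\cap D$ and $B\cap D$, with $f_i=f$ and with the elements of $J$ in increasing order. We get functions $a_t=\lambda_t\langle x_t^*,\cdot-x_t\rangle$ satisfying the required inequalities. Put $n_t:=\|a_t'\|_F$. Since $a_t(u)\le0\le a_t(w)$, both $-a_t(u)$ and $a_t(w)$ are at most $d\,n_t$. For $s<t$ in $J$, the function $a_s-a_t$ is nonnegative on the two balls, so
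$$\begin{aligned}\rho\|a_s'-a_t'\|_F&\le\min\{(a_s-a_t)(u),\,(a_s-a_t)(w)\}\\&\le\min\{-a_t(u),\,a_s(w)\}\le d\min\{n_s,n_t\}.\end{aligned}$$
Hence $n_s\le Mn_t$ for all $s,t\in J$.

Some $\lambda_t$ is positive, and for this index $n_t>0$ by (2). Therefore all the $n_t$ and all the $\lambda_t$ are positive. Multiplying the family by a positive constant, we may assume that $n_{t_0}=1$, so that $1/M\le n_t\le M$. By (2),
$$n_t\le\|a_t'\|\le c_t\|a_t'\|_{F_t}\le c_tn_t.$$
Thus $a_t\in Z_t$, and the claim is proved.

The claim shows in particular that each $Z_t\cap\mathcal T_t$ is nonempty. The product of these sets over $t\in I$ is compact. Each inequality in (8), written for given indices and at a given point, defines a closed subset of this product. Finitely many of these inequalities involve only a finite set $J\ni t_0$ of indices and a finite set $E\subset C$ of points. They can be satisfied together: apply the claim with $F\supset E$, and with $D$ the convex hull of $E$ and the two balls of $F$. By compactness, all the inequalities can be satisfied together. The last assertion follows from Lemma 3.1.

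(b) Choose $\rho$ above so small that the two balls lie in the given set $D$, and use the claim with $F=X$. Let $Z_t^D$ be the set of elements of $Z_t$ which are tangent at level $t$ at a point of $D$.

The graph of $G_t$ over $D$ is compact, and $\|x^*\|$ has a positive minimum on it by (2). So, if $\lambda\langle x^*,\cdot-x\rangle\in Z_t^D$, the multiplier $\lambda$ stays in a compact subset of $\mathbb P$. It follows that $Z_t^D$ is compact. The argument of (a), applied to the product of the sets $Z_t^D$, gives the result.

(c) We may assume that there is a regular value $t_0$. The inequality $\|p\|\le c_{t_0}\|p\|_{F_{t_0}}$ defines a weak\* closed cone, so it holds on $N_{t_0}$. Hence
$$\Sigma:=\{p\in N_{t_0}:\|p\|_{F_{t_0}}=1\}$$
is weak\* compact, and every nonzero element of $N_{t_0}$ has a positive multiple in $\Sigma$.

Let $J$ be a finite set of regular values containing $t_0$. Choose $u$ with $f(u)<\min J$ and $w$ with $f(w)=\max J$, and apply (a) with $A=\{u\}$, $B=\{w\}$, $I=J$. An affine function which is nonnegative on $X$ is constant. So the functions $a_t$, $t\in J$, have the same nonzero linear part, and $\Sigma$ meets $\bigcap_{t\in J}N_t$. The conclusion follows from the compactness of $\Sigma$.

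(d) Let $f$ be $\partial f$-colinfine, and let $f(w)=f(x)$, $w^*\in\partial f(w)$, $x^*\in\partial f(x)$. The functions $\langle w^*,\cdot-w\rangle$ and $\langle x^*,\cdot-x\rangle$ have the same sign on $C$. In particular the first one vanishes at $x$. So $w^*$ and $x^*$ have the same sign on $C-x$, hence on $X$, and $\nu(w^*)=\nu(x^*)$.

Conversely, suppose $\nu(\partial f(L_t))=\{p_t\}$ for each $t\in f(C)$. Let $w,x\in C$, put $t:=f(x)$, and choose $v$ with $\langle p_t,v\rangle>0$. If $\langle p_t,w-x\rangle\ge0$, Lemma 2.1 gives $f(w+rv)\ge t$ for small $r>0$, whence $f(w)\ge t$. Thus, for all $w,x\in C$,
$$f(w)<f(x)\ \Longrightarrow\ \langle p_{f(x)},w-x\rangle<0. \tag{9}$$
We now examine the three possible signs of $\langle p_t,w-x\rangle$.

Suppose $\langle p_t,w-x\rangle>0$. By (H) there is $z\in\,]x,w[$ with $f(z)>f(x)$. By (9), $\langle p_{f(z)},x-z\rangle<0$, so $\langle p_{f(z)},w-z\rangle>0$. By (9) again, $f(w)\ge f(z)>f(x)$.

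Suppose $\langle p_t,w-x\rangle<0$. The equality $f(w)=f(x)$ is excluded by the first case, with $w$ and $x$ exchanged. Assume $f(w)>f(x)$, and choose $y\in C$ with $x\in\,]w,y[$. The first case gives $f(y)>f(x)$. By radial continuity, some value $s>f(x)$ is taken at a point $w'\in\,]w,x[$ and at a point $y'\in\,]x,y[$. By (9), $p_s$ is negative at both $x-w'$ and $x-y'$. This is impossible, since these vectors have opposite directions. Hence $f(w)<f(x)$.

Suppose $\langle p_t,w-x\rangle=0$. The first two cases give $f(w-rv)<f(x)<f(w+rv)$ for small $r>0$, so $f(w)=f(x)$. Therefore $f$ is $\partial f$-colinfine.

Finally, let $C=X$ and let these equivalent conditions hold. Then $f$ has no minimizer. By Example 2.2, every $t\in f(X)$ is regular and $N_t=\mathbb R_+p_t$. By (c), all the $p_t$ coincide. The reverse implication is immediate. $\square$

Theorem 3.1 contains [14, Theorem 3.1]. Indeed, suppose that $0\in\partial f(x)$ for some $x$. If $f$ is colinfine, or if it satisfies the sufficient condition of [14], then $f$ is constant and $\partial f\equiv\{0\}$, and there is nothing to prove. In the remaining case, assertion (d) gives the characterizations of [14], with (H) in place of $(\mathrm H^+)$ and without $(\mathrm H^-)$ and $(\mathrm H_0)$.

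The next two examples show that neither the closure in the definition of $N_t$ nor the local convex hull in the definition of $G_t$ can be omitted from (c).

**Example 3.1** Let $f(x,y):=(x^2-1)e^y$ on $\mathbb R^2$, with $\partial f=\{\nabla f\}$. The gradient $e^y(2x,x^2-1)$ never vanishes, and its second coordinate has the sign of $f$. So no direction is attained both on a positive level and on a negative one. The cone $N_t$ is the closed lower half-plane for $t<0$, the horizontal axis for $t=0$, and the closed upper half-plane for $t>0$. The common directions are $(\pm1,0)$.

**Example 3.2** Let $f(x,y):=y/(1+|x|)$ on $\mathbb R^2$, and let $\partial f$ be the set of limits of gradients at nearby points. Its convex hull is the Clarke generalized gradient, so (H) holds. The only direction of $\partial f$ on $L_0$ is $(0,1)$, while its directions on $L_1$ are $(\pm1,1)$. The common direction $(0,1)$ appears in $G_1$ at the corner of $L_1$.

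We close this section with two quantitative versions of [14, Theorem 3.1(d)]. In the first one, the direction of $\partial f$ is only approximately constant on level sets.

**Corollary 3.1** *Let $(f,\partial f)$ be admissible on $C=X$, with $0\notin\partial f(X)$. Suppose that each set $\nu(\partial f(L_t))$ has diameter at most $\varepsilon<1$. Then there is $p\neq0$ such that $\operatorname{dist}(\nu(x^*),\mathbb Pp)\le\varepsilon$ whenever $f(x)>\inf f$ and $x^*\in\partial f(x)$.*

**Proof.** Take $p$ as in Theorem 3.1(c), and let $t:=f(x)>\inf f$. By Example 2.2, $t$ is regular and a positive multiple of $p$ lies in $Q_t$. This set contains $\nu(x^*)$ and has diameter at most $\varepsilon$. $\square$

In the second one, nothing is assumed on the oscillation of $\partial f$, and the whole space is replaced by a bounded set.

**Proposition 3.2** *Let $X$ be finite dimensional, let $(f,\partial f)$ be admissible and let $f$ be continuous. Let $u,w\in C$ and $R>\|w-u\|$ be such that*
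$$E:=\{x\in X:\|x-u\|+\|x-w\|\le R\}\subset C.$$
*Then there is $p\in X^*$ with $\|p\|=1$ such that, for every regular value $t\in\,]f(u),f(w)]$,*
$$\operatorname{dist}\big(p,\ \mathbb R_+G_t(E)\big)\le\frac{\|w-u\|}{R}. \tag{10}$$
*In the Euclidean plane this bound is optimal for every value of $\|w-u\|/R$ in $]0,1[$.*

**Proof.** The unit sphere of $X^*$ is compact, so it suffices to treat finitely many regular values $t_1<\dots<t_n$. Apply Theorem 3.1(b) with $D=E$, with $B=\{w\}$, and with $A$ a small ball centered at $u$ on which $f<t_1$. We get tangent functions $a_1,\dots,a_n$. Since $a_1$ is nonconstant and nonpositive on $A$, we have $a_1(u)<0$.

Consider the compact convex set
$$U:=\Big\{\sum_{i=1}^nv_i:\ \sum_{i=1}^n\|v_i\|\le1,\quad\langle a_i',v_i\rangle\le0\ \text{ for all }i\Big\},$$
which contains $0$. We claim that $(w-u)/R\notin U$. Otherwise $w-u=\sum v_i$, with $\sum\|v_i\|\le R$ and $\langle a_i',v_i\rangle\le0$. The points $y_i:=u+v_1+\dots+v_i$ lie in $E$, and
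$$0>a_1(u)\ge a_1(y_1)\ge a_2(y_1)\ge a_2(y_2)\ge\dots\ge a_n(y_n)=a_n(w)\ge0,$$
which is absurd.

By separation there is $q\in X^*$ with $q\le1$ on $U$ and $\langle q,w-u\rangle>R$. The duality formula for the distance to a closed convex cone gives
$$\operatorname{dist}(q,\mathbb R_+a_i')=\max\{\langle q,v\rangle:\|v\|\le1,\ \langle a_i',v\rangle\le0\}\le1.$$
Since $\|q\|>R/\|w-u\|$ and $a_i'\in\mathbb P\,G_{t_i}(E)$, the vector $p:=q/\|q\|$ satisfies (10) for $t_1,\dots,t_n$.

For optimality, take $u=(0,-1)$, $w=(0,1)$, $R>2$ and $\beta>(R^2/4-1)^{1/2}$. The function $f(x,y):=y/(x+\beta)$ is smooth on $C:=\{x>-\beta\}\supset E$. On $L_t$ its gradient has the direction $(-t,1)$, and $t$ ranges over $]-1/\beta,1/\beta]$. For any unit vector $p$, the supremum of the distances from $p$ to these half-lines is at least $(1+\beta^2)^{-1/2}$. This number tends to $2/R$ as $\beta$ decreases to $(R^2/4-1)^{1/2}$. $\square$

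## 4 Separation of ordered families of functions

In this section $X$ is finite dimensional and $\partial$ denotes the Clarke generalized gradient. By a *tangent* of a locally Lipschitz function $g$ at $x$ we mean an affine function $g(x)+\langle x^*,\cdot-x\rangle$ with $x^*\in\partial g(x)$.

The sandwich theorems of [5], [12], [13] start from one function lying between a concave function and a convex function. They provide an affine separator whose slope is a generalized gradient of the middle function. Proposition 3.1 allows any ordered family in the middle, and the separators it provides are tangents.

**Proposition 4.1** *Let $D\subset C$ be nonempty, compact and convex, and let $I$ be a totally ordered set. Let $g_i:C\to\mathbb R$ $(i\in I)$ be locally Lipschitz. Let $\alpha:D\to\mathbb R\cup\{-\infty\}$ be concave and $\beta:D\to\mathbb R\cup\{+\infty\}$ be convex, each finite at some point. Suppose that*
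$$\alpha\le g_i\le g_j\le\beta\quad\text{on }D\qquad(i\le j).$$
*Then each $g_i$ has a tangent $T_i$ at some point of $D$ such that*
$$\alpha\le T_i\le T_j\le\beta\quad\text{on }D\qquad(i\le j).$$

**Proof.** For each $i$, the tangents of $g_i$ at points of $D$ form a compact subset of $\mathcal A$. By Tychonoff's theorem we may therefore assume that $I=\{1,\dots,n\}$.

Choose $R$ so large that all these tangents have absolute value less than $R$ on $D$, and that the convex subsets
$$A:=\{(x,r)\in\widetilde D:r<\alpha(x)\},\qquad B:=\{(x,r)\in\widetilde D:r\ge\beta(x)\}$$
of $\widetilde D:=D\times[-R,R]$ are nonempty. Apply Proposition 3.1 in $X\times\mathbb R$ to $f_i(x,r):=r-g_i(x)$ and $t_i:=0$. By Example 2.1, the resulting functions have the form
$$a_i(x,r)=\mu_i\,(r-T_i(x)),$$
where $T_i$ is a tangent of $g_i$ at a point of $D$, and the numbers $\mu_i\ge0$ are not all zero.

The inequality $a_i\ge a_{i+1}$ at $r=R$ shows that $\mu_{i+1}>0$ implies $\mu_i>0$. At $r=-R$ it shows the converse. So all the $\mu_i$ are positive. The same inequality at $(x,T_{i+1}(x))$ then gives $T_i(x)\le T_{i+1}(x)$ for $x\in D$.

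If $\alpha(x)>T_1(x)$, then for $r$ slightly larger than $T_1(x)$ we have $(x,r)\in A$ and $a_1(x,r)>0$, contrary to (5). If $\beta(x)<T_n(x)$, then for $r$ slightly smaller than $T_n(x)$ we have $(x,r)\in B$ and $a_n(x,r)<0$, again contrary to (5). $\square$

On the whole space we obtain a global counterpart of the squeeze theorems of [3], [12]. The functions need not agree at any point, and no convex hull of the sets $\partial g_i(X)$ is taken.

**Corollary 4.1** *Let $g_1\le g_2\le\dots\le g_n$ be locally Lipschitz functions on a finite dimensional space $X$. Then the closures of the sets $\partial g_1(X),\dots,\partial g_n(X)$ have a common point.*

**Proof.** Let $m$ bound all the $|g_i|$ on the closed unit ball. Put $\alpha:=-m$ and $\beta:=m$ on this ball, and $\alpha:=-\infty$, $\beta:=+\infty$ elsewhere. Apply Proposition 4.1 on the closed ball with center $0$ and radius $R\ge1$.

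Since $|T_i|\le m$ on the unit ball, we have $\|T_i'\|\le m$. For $i\le j$, the function $T_j-T_i$ is nonnegative on the ball of radius $R$ and is at most $2m$ at $0$. Hence $\|T_j'-T_i'\|\le2m/R$. As $T_i'\in\partial g_i(X)$, any cluster point of $T_1'$ as $R\to\infty$ belongs to the closure of each $\partial g_i(X)$. $\square$

## References

[1] ANSARI, Q. H., and REZAEI, M., *Generalized pseudolinearity*, Optimization Letters, Vol. 6, No. 2, pp. 241-251, 2012.

[2] BARCZY, M., and PÁLES, Zs., *Monotone representation and measurability of generalized ψ-estimators*, arXiv:2412.02783, 2024.

[3] BENOIST, J., and HIRIART-URRUTY, J.-B., *General squeeze theorems in nonsmooth analysis*, In: Constructive, Experimental, and Nonlinear Analysis, CMS Conference Proceedings, Vol. 27, American Mathematical Society, 2000.

[4] BIANCHI, M., HADJISAVVAS, N., and SCHAIBLE, S., *On pseudomonotone maps T for which −T is also pseudomonotone*, Journal of Convex Analysis, Vol. 10, No. 1, pp. 149-168, 2003.

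[5] BORWEIN, J. M., and FITZPATRICK, S. P., *Duality inequalities and sandwiched functions*, Nonlinear Analysis, Vol. 46, pp. 365-380, 2001.

[6] CAMBINI, A., and MARTEIN, L., *Generalized convexity and optimality conditions in scalar and vector optimization*, In: Handbook of Generalized Convexity and Generalized Monotonicity, N. Hadjisavvas, S. Komlósi and S. Schaible (eds.), pp. 151-194, 2005.

[7] CHEW, K. L., and CHOO, E. U., *Pseudolinearity and efficiency*, Mathematical Programming, Vol. 28, pp. 226-239, 1984.

[8] CLARKE, F. H., *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[9] CLARKE, F. H., and LEDYAEV, Yu. S., *Mean value inequalities*, Proceedings of the American Mathematical Society, Vol. 122, pp. 1075-1083, 1994.

[10] FINOCCHIARO, J., and FRONGILLO, R., *Convex elicitation of continuous properties*, Advances in Neural Information Processing Systems, Vol. 31, 2018.

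[11] KOMLÓSI, S., *First and second order characterizations of pseudolinear functions*, European Journal of Operational Research, Vol. 67, pp. 278-286, 1993.

[12] LEWIS, A. S., and LUCCHETTI, R. E., *Nonsmooth duality, sandwich, and squeeze theorems*, SIAM Journal on Control and Optimization, Vol. 38, pp. 613-626, 2000.

[13] LEWIS, A. S., and RALPH, D., *A nonlinear duality result equivalent to the Clarke–Ledyaev mean value inequality*, Nonlinear Analysis, Vol. 26, pp. 343-350, 1996.

[14] LINH, N. T. H., and PENOT, J.-P., *Generalized affine functions and generalized differentials*, preprint hal-00423370, 2006.

[15] STEINWART, I., *Representation of quasi-monotone functionals by families of separating hyperplanes*, arXiv:1508.05249, 2015.
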